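\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Exponential Quantum Query Speedup from the\\ Second Spectral Gap of the Witten Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
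\maketitle

\begin{abstract}
Quantum samplers based on the Witten Laplacian accelerate Langevin dynamics polynomially. We show that the same operator gives an exponential speedup in the query model. Let $V$ be a Lipschitz potential on a $d$-dimensional box, with all parameters polynomial in $d$. Suppose that, at every inverse temperature from $0$ to the target $\beta$, an inverse-polynomial gap separates the $k$ lowest eigenvalues of the Langevin generator from the rest. Then a quantum algorithm prepares a warm start of fidelity about $1/k$ in polynomial time, however large the Poincar\'e constant is. This minimizes $V$ up to the thermal error $\widetilde O(d/\beta)$. It also samples the Gibbs measure if that measure is concentrated on at most $k$ convex wells below a known energy. For $k=1$ both tasks are classically easy. Our main result is that for $k=2$ both require $2^{\Omega(d)}$ classical queries, even for smooth potentials and with access to all derivatives. A lower bound of $2^{\Omega(\sqrt d)}$ remains when the third eigenvalue is at least three times the second along the whole cooling path.
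\end{abstract}

\vspace{3mm}
\noindent\textit{\textbf{Significance Statement:}
Many non-convex landscapes are hard to sample because of a few slow modes, while everything else relaxes quickly. A quantum computer can carry these modes through a cooling schedule as long as they stay spectrally isolated, even if their statistical weight becomes exponentially small. We prove that no classical black-box algorithm can do so efficiently in general, already with one slow mode besides the equilibrium. A condition on the classical dynamics alone thus defines a problem class with an exponential quantum advantage.}

\section*{Introduction}

Sampling from a Gibbs measure $\sigma_\beta\propto e^{-\beta V}$ and minimizing $V$ are both difficult for non-convex $V$, because Langevin dynamics becomes metastable. Leng, Ding, Chen and Lin~\cite{LDCL} quantized this dynamics at the level of its generator. They treat the encoded Gibbs state $\ket{\sqrt{\sigma_\beta}}$ as the ground state of the Witten Laplacian, and extract it from a warm start at a cost proportional to the square root of the Poincar\'e constant. Olivucci et al.~\cite{Oli} turned this into a nearly quadratic separation from all classical algorithms.

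Two issues raised in~\cite{LDCL} are our starting point. The first is where the warm start comes from. In that connection the authors observe that a few metastable modes are often well separated from the rest of the spectrum. The second is whether quantum dynamics can accelerate non-logconcave sampling more than quadratically. A bound on the Poincar\'e constant cannot separate polynomial from exponential time, since a classical random walk is efficient whenever that constant is polynomial.

We show that a separated group of slow modes addresses both issues. If the group stays separated during cooling, it can be transported coherently, and it provides a warm start. The transport uses an idea of Somma, Nagaj and Kieferov\'a~\cite{SNK}. Our main contribution is a classical lower bound: with only two eigenvalues below the gap, finding the region that carries the Gibbs measure takes exponentially many queries. Table~\ref{tab} summarizes the results.

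\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
\textbf{Promise for all $b\in[0,\beta]$} & \textbf{Quantum} & \textbf{Classical} & \textbf{Source}\\
\hline
$\lambda_2\ge\gamma$ & $\poly(d)$ & $\poly(d)$ & standard, Remark~\ref{rem:ends}\\
$\lambda_3-\lambda_2\ge\gamma$ and $\lambda_3\ge3\lambda_2$ & $\poly(d)$ & $2^{\Omega(\sqrt d)}$ & Theorems~\ref{thm:1}, \ref{thm:2}\\
$\lambda_3-\lambda_2\ge\gamma$ & $\poly(d)$ & $2^{\Omega(d)}$ & Theorems~\ref{thm:1}, \ref{thm:2}\\
$\lambda_3\ge\gamma$ & $2^{\Omega(d)}$ & $2^{\Omega(d)}$ & search, Remark~\ref{rem:ends}\\
\hline
\end{tabular}
\caption{Worst-case query complexity of minimizing $V$ up to the thermal error $\widetilde O(d/\beta)$. Here $0=\lambda_1<\lambda_2\le\cdots$ is the Langevin spectrum at inverse temperature $b$. The side lengths, the Lipschitz constant, $\beta$ and $1/\gamma$ are polynomial in $d$.}
\label{tab}
\end{table}

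Any oracle separation can be disguised as a minimization problem, so what matters is the class of instances and the algorithm. Here the class is defined by the spectrum of the classical dynamics, and the algorithm only lowers the temperature. The closest results of this kind concern adiabatic optimization and quantum Hamiltonian descent, and give lower bounds $\exp(d^{\Omega(1)})$~\cite{LWWZ,Zheng}. Our bound $2^{\Omega(d)}$ is optimal up to a logarithm in the exponent, because grid search costs $2^{O(d\log d)}$. Appendix~\ref{app:related} gives a fuller comparison.

\subsection*{Higher spectral gaps}

Let $\Omega\subset\RR^d$ be a box with integer side lengths at most $a$, and let $V$ be $G$-Lipschitz. For $b\ge0$, let $0=\lambda_1(b)<\lambda_2(b)\le\cdots$ be the min-max values of
\begin{equation}\label{eq:rayleigh}
\frac{\int_\Omega|\nabla f|^2e^{-bV}}{\int_\Omega f^2e^{-bV}},\qquad f\in H^1(\Omega).
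\end{equation}
These are the relaxation rates of the diffusion $\mathrm dX_t=-b\nabla V(X_t)\ud t+\sqrt2\ud W_t$, reflected at the boundary. In this normalization the Poincar\'e constant is $1/\lambda_2$. We say that $V$ is \emph{$(k,\gamma)$-gapped up to $\beta$} if
\begin{equation}\label{eq:gap}
\lambda_{k+1}(b)-\lambda_k(b)\ge\gamma\qquad\text{for all }b\in[0,\beta].
\end{equation}
For $k\ge2$ this allows $\lambda_2$ to be exponentially small. It also allows a region of exponentially small weight to become dominant as the temperature drops.

\section*{Operator-Level Annealing of the Slow Subspace}

\subsection*{Witten Laplacian along the cooling path}

For smooth $V$, the substitution $f\mapsto fe^{-bV/2}$ turns \eqref{eq:rayleigh} into the Rayleigh quotient of the Witten Laplacian
\[
\mathcal H_b=-\Delta+\tfrac{b^2}{4}|\nabla V|^2-\tfrac b2\Delta V .
\]
We call the span of its $k$ lowest eigenvectors the \emph{slow subspace}. At $b=0$ it is spanned by products of cosines. At every $b$ it contains $\ket{\sqrt{\sigma_b}}$, so the maximally mixed state on it has fidelity $1/k$ with the encoded Gibbs state. Condition \eqref{eq:gap} makes the subspace move slowly with $b$, and the algorithm never has to resolve the eigenvalues inside it.

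\subsection*{Quantum algorithm}

\begin{enumerate}
\item Replace $\mathcal H_b$ by a finite-difference operator $H_b$ on a grid of inverse-polynomial mesh.
\item Prepare one of the $k$ lowest cosine modes of $H_0$, chosen uniformly at random.
\item Raise $b$ from $0$ to $\beta$ in small steps. At each step, evolve under $H_b$ for a random time.
\item Keep the final state as a warm start, or measure the position.
\end{enumerate}

\paragraph{Complexity analysis.}
The Lipschitz bound alone controls the discretization error in the low spectrum. The number of steps and the evolution times are polynomial in $1/\gamma$, and the location of the gap need not be known. The measured point falls in any given set with probability at least $1/k$ times its Gibbs mass, up to a small error.

\begin{thm}[Informal]\label{thm:1}
Let $V$ be $(k,\gamma)$-gapped up to $\beta$. With $\poly(d,k,a,1+\beta G,1/\gamma,1/\epsilon)$ quantum queries to $V$, one can prepare a state of fidelity at least $1/k-\epsilon$ with the discretized encoded Gibbs state, and minimize $V$ up to $\widetilde O(d/\beta)$. If all but $\epsilon$ of $\sigma_\beta$ lies in at most $k$ separated convex wells below a known energy, one can also sample from $\sigma_\beta$ up to total variation distance $O(\epsilon)$.
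\end{thm}

The formal version is Theorem~\ref{thm:upper} in Appendix~\ref{app:upper}.

\section*{Classical Hardness of Two Slow Modes}

\subsection*{A moving hidden set}

Take a sequence of small sets $B_1,\dots,B_M\subset\{\pm1\}^n$, in which consecutive sets overlap in a constant fraction. The first sets are public and the later ones are hidden. For each $j$ the oracle provides random permutations that preserve $B_j$. They generate a graph with two expanding components, $B_j$ and its complement. The slow subspace of this graph is spanned by the uniform state and the subset state $\ket{B_j}$.

A quantum algorithm can follow $\ket{B_j}$ as $j$ increases. A classical walker falls out of the current set with constant probability at each change of $j$. It cannot notice this, because the two components look alike locally. It therefore reaches $B_M$ with exponentially small probability.

\subsection*{From permutations to a potential}

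The main difficulty is to realize this with one fixed potential. The temperature is the only control, and \eqref{eq:gap} must hold for the full spectrum from $b=0$ onward.

We give each label a room and each edge a thin tube. The rooms are the wells of a separable potential, so they form gradually and create no uncontrolled slow mode. At high temperature the second eigenfunction distinguishes the rooms from a large reservoir. On cooling, the reservoir loses its entropy and passes this eigenfunction to a label in $B_1$. Much later, a shallow well at a label in $B_M$ captures it and then takes over the Gibbs measure.

\begin{thm}[Informal]\label{thm:2}
There are smooth potentials, with all parameters polynomial in $d$, that satisfy the hypotheses of Theorem~\ref{thm:1} with $k=2$ and one convex well, and for which classical minimization and classical Gibbs sampling require $2^{\Omega(d)}$ queries. If one also requires $\lambda_3(b)\ge3\lambda_2(b)$ for all $b\in[0,\beta]$, then $2^{\Omega(\sqrt d)}$ queries are still needed. Each query may return all derivatives of $V$.
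\end{thm}

The formal version is Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. The second statement shows that hardness does not depend on nearly equal relaxation times. The ratio $3$ cannot be replaced by any number above $4$, since $\lambda_3(0)\le4\lambda_2(0)$ on every box.

\section*{Discussion}

The Witten Laplacian is frustration-free and has no sign problem. Gapped ground-state paths of such Hamiltonians can be followed classically~\cite{BT}. Theorem~\ref{thm:2} shows that this fails once a single excited state is included, even on the path obtained by cooling one potential.

The separation is an oracle separation, the hard potentials are artificial, and we have not optimized the polynomials. The gap condition also gives less than sampling in general. It lets us find the phases, but we use convexity of the wells to compute their relative weights. We do not know whether \eqref{eq:gap} alone suffices for quantum Gibbs sampling. We also do not know whether the exponent $\sqrt d$ is sharp when $\lambda_3\ge3\lambda_2$.

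\newpage
\appendix
\begin{center}{\huge Appendices}\end{center}

\section{Mathematical Preliminaries}\label{app:prelim}

\paragraph{Notation.}
A quantum query evaluates $V$ in superposition. As is customary, we ignore rounding in function values. A classical query returns the germ of $V$ at a point, and hence all its derivatives. For a symmetric matrix $L$ we write $\nu_1(L)\le\nu_2(L)\le\cdots$ for its eigenvalues. For a finite set $B$ we write $\ket B=\one_B/\sqrt{|B|}$. The letter $C$ denotes a constant that may change from line to line.

\medskip
We use four elementary facts.
\begin{enumerate}[label=(F\arabic*)]
\item If the quotient \eqref{eq:rayleigh} is at least $\lambda$ on a subspace defined by two linear constraints, then $\lambda_3\ge\lambda$. If it is at most $\lambda$ on a two-dimensional subspace, then $\lambda_2\le\lambda$.
\item Multiplying the density by a function with values in $[e^{-\theta},e^\theta]$ changes every $\lambda_j$ by a factor in $[e^{-2\theta},e^{2\theta}]$.
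\item If $p$ is a unimodal density on an interval $I$ and is maximal at $r_0$, then
\[
p(r)\,(F(r)-F(r_0))^2\le|I|\int_I(F')^2p\qquad(r\in I).
\]
Hence the Poincar\'e constant of $p$ is at most $|I|^2$. For the uniform density it is $|I|^2/\pi^2$. For a product measure it is the largest constant of a factor~\cite{BGL}.
\item For intervals $I'\subset I$, we have $\sup_IF^2\le\frac2{|I'|}\int_{I'}F^2+2|I|\int_I(F')^2$.
\end{enumerate}
The first two follow from the min-max principle. The displayed inequalities in the last two follow from Cauchy--Schwarz.

Every $x\in\Omega$ lies in a cube contained in $\Omega$, of side $(1+\beta G\sqrt d)^{-1}$, on which $V\le V(x)+1/\beta$. Taking $x$ to be a minimizer gives
\begin{equation}\label{eq:tail}
\sigma_\beta(V>\min V+\delta)\le e^{1-\beta\delta}\big(a(1+\beta G\sqrt d)\big)^d .
\end{equation}
The right-hand side equals $1/e$ at the \emph{thermal error}
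\[
\delta_\beta=\beta^{-1}\big(2+d\log(a(1+\beta G\sqrt d))\big).
\]

\section{Related works}\label{app:related}

The closest earlier work is by Somma, Nagaj and Kieferov\'a~\cite{SNK}. They solve the glued-trees problem~\cite{CCD} by annealing within the two lowest levels of a sign-problem-free Hamiltonian, which gives an exponential speedup. They also point out that a random initial state reaches any one of $k$ isolated levels with probability about $1/k$. Theorem~\ref{thm:1} applies that idea to the Witten Laplacian. Their Hamiltonian path is designed for one graph problem, and their gaps are computed in a symmetric subspace. In Theorem~\ref{thm:2} the path is dictated by the temperature, the operator generates a classical diffusion, and the gap holds in the full spectrum.

Gily\'en, Hastings and Vazirani~\cite{GHV} proved a subexponential separation for gapped ground-state paths without a sign problem. It was converted into separations for optimization in~\cite{LWWZ,Zheng}. Herman et al.~\cite{Her} compare the gap of $-\Delta+\lambda^2V$ with the Langevin gap, and obtain advantages over specific classical algorithms. In these works the promise concerns a quantum Hamiltonian different from the classical generator.

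Quantum simulated annealing~\cite{SBBK} and the samplers of~\cite{LDCL,Oli} do use the classical generator, and their cost is governed by its first gap. We take the random evolution times from~\cite{SBBK,BKS}.

On the classical side, a lower bound on $\lambda_{k+1}$ gives efficient sampling when the chain is initialized from data~\cite{KLV}. Tempering and sequential Monte Carlo succeed on several structured multimodal families~\cite{GLR,HIS}. Known obstructions involve modes that have very small weight at high temperature~\cite{WSH,GLR}. If such a mode is simply hidden, quantum algorithms cannot find it either (Remark~\ref{rem:ends}). Our instances keep it spectrally connected to the initial state.

Our proofs adapt several known techniques. Chains of overlapping states appear in~\cite{AT}, and permutations that mix hidden components in~\cite{Lut}. The reduction to a game on a tree follows~\cite{CCD}. A clock register is used in~\cite{LWWZ} to linearize a Hamiltonian path, and the thermal clock in Appendix~\ref{app:embed} plays a similar role. Spectral comparisons between graphs and continuous spaces are developed in~\cite{EP,BIK}. We prove the versions we need, with polynomial dependence on the dimension and uniformly in the temperature.

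\section{Annealing of the Slow Subspace: Details}\label{app:upper}

\subsection{Spatial discretization}

Cut $\Omega$ into cubes of side $h$, where $1/h$ is an integer. For a cube center $x$ put $p_x=e^{-bV(x)}$. Write $x\sim x'$ if the two cubes share a face. Summing over unordered pairs, define
\[
H_b=h^{-2}\sum_{x\sim x'}\proj{\chi_{xx'}},\qquad
\ket{\chi_{xx'}}=(p_{x'}/p_x)^{1/4}\ket x-(p_x/p_{x'})^{1/4}\ket{x'}.
\]
The kernel of $H_b$ is spanned by the unit vector $\ket{\sqrt{\tilde\sigma_b}}\propto\sum_x\sqrt{p_x}\ket x$. Its eigenvalues are the min-max values of $\mathcal Q(g)/\|g\|^2$, where
\[
\mathcal Q(g)=h^{d-2}\sum_{x\sim x'}\sqrt{p_xp_{x'}}\,(g_x-g_{x'})^2,\qquad\|g\|^2=h^d\sum_xp_xg_x^2 .
\]

\begin{lem}\label{lem:grid}
Let $\Lambda=(\pi(k+1)+\beta G)^2$ and $\delta=\beta Gh\sqrt d+h^2\Lambda$. If $\delta$ is below an absolute constant, then for all $j\le k+1$ and $b\le\beta$,
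\[
\lambda_j(b)\le\Lambda,\qquad\nu_j(H_b)=(1+O(\delta))\,\lambda_j(b).
\]
\end{lem}

\begin{proof}
The marginal density $p$ of the first coordinate satisfies $|(\log p)'|\le\beta G$. Split its range into $k+1$ equal intervals. On each one, take the first Dirichlet sine divided by $\sqrt p$. These functions have disjoint supports and Rayleigh quotients at most $\Lambda$, which proves the first claim.

Write $\cE(f)$ and $\|f\|^2$ for the numerator and denominator in \eqref{eq:rayleigh}. Over $\ell_\infty$-distance $2h$ the weight $e^{-bV}$ varies by a factor $e^{O(\delta)}$.

\emph{Averaging.} Given $f$, let $g_x$ be its unweighted average over the cube of $x$. The Poincar\'e inequality on each cube gives
\[
\|f\|^2\le e^{O(\delta)}\big(\|g\|^2+h^2\cE(f)\big).
\]
For $x'=x+he_i$ we have $g_{x'}-g_x=h^{1-d}\int\vartheta\,\partial_if$. Here $\vartheta$ is the tent function of the $i$-th coordinate on the two cubes, equal to $1$ on their common face. Since $\int\vartheta=h^d$, we get $h^{d-2}(g_{x'}-g_x)^2\le\int\vartheta\,(\partial_if)^2$. The tents in direction $i$ sum to at most $1$, so $\mathcal Q(g)\le e^{O(\delta)}\cE(f)$.

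\emph{Interpolation.} Given $g$, put $f(y)=\EE g_{x(y)}$. The random center $x(y)$ is obtained by rounding each coordinate of $y$, independently and without bias, to one of the two adjacent center coordinates. Within $h/2$ of an endpoint we round to the nearest one. Let $D_i$ be the difference of $g$ between the two choices for coordinate $i$, with the other coordinates rounded, and let $D_i=0$ if there is only one choice. The Jensen and Efron--Stein inequalities give
\[
(\partial_if(y))^2\le h^{-2}\,\EE D_i^2,\qquad\EE g_{x(y)}^2\le f(y)^2+\sum_i\EE D_i^2 .
\]
On integrating in $y$, every center and every edge receives total volume $h^d$. Therefore
\[
\cE(f)\le e^{O(\delta)}\mathcal Q(g),\qquad\|g\|^2\le e^{O(\delta)}\big(\|f\|^2+h^2\mathcal Q(g)\big).
\]

Averaging is thus injective on the span of the first $j$ eigenfunctions, and it gives $\nu_j(H_b)\le(1+O(\delta))\lambda_j(b)\le2\Lambda$. Interpolating the first $j$ discrete eigenvectors gives the reverse inequality.
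\end{proof}

\subsection{Transport of the slow subspace}

Assume \eqref{eq:gap}. By Lemma~\ref{lem:grid}, for an inverse-polynomial $h$ we have $\nu_{k+1}(H_b)-\nu_k(H_b)\ge\gamma/2$ for all $b\le\beta$. Let $\Pi_b$ project onto the $k$ lowest eigenvectors of $H_b$. From the definition, $\|H_b\|=O(d/h^2)$ and $\|\partial_bH_b\|=O(dG/h)$.

\begin{lem}\label{lem:zeno}
Let $\Xi=2\beta\gamma^{-1}\max_{b\le\beta}\|\partial_bH_b\|$. Start from $\Pi_0/k$. For $j=1,\dots,J$, evolve under $H_{j\beta/J}$ for an independent uniform time in $[0,t_{\max}]$. The final state $\varrho$ satisfies
\[
\|\varrho-\Pi_\beta/k\|_1\le\frac{2\Xi^2}J+\frac{8\Xi}{\gamma t_{\max}} .
\]
\end{lem}

\begin{proof}
Fix $b$ and write $H=H_b$, $P=\Pi_b$. If $X=P^\perp XP$, then $Y=\int_0^\infty e^{-sH}Xe^{sH}\ud s$ is the unique solution of $[H,Y]=X$ with $Y=P^\perp YP$. It satisfies $\|Y\|\le2\|X\|/\gamma$ in both the operator norm and the trace norm.

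Differentiating $[H,P]=0$ in $b$ gives $[H,P^\perp\dot PP]=-P^\perp\dot HP$. Since $\dot P$ is block off-diagonal, $\|\dot P\|\le2\|\dot H\|/\gamma$. So the projector $P'$ of the preceding step satisfies $\|P-P'\|\le\Xi/J$.

With $X=P^\perp P'P$ we have
\[
P'-P=P^\perp(P-P')^2P^\perp-P(P-P')^2P+X+X^\dagger .
\]
The first two terms equal $P^\perp P'P^\perp$ and $PP'P-P$. Each has rank at most $k$, and hence trace norm at most $k\Xi^2/J^2$. Also $\|X\|_1\le k\Xi/J$. The random evolution fixes $P$ and maps $X=[H,Y]$ to
\[
\frac{i}{t_{\max}}\big(e^{-it_{\max}H}Ye^{it_{\max}H}-Y\big),
\]
whose trace norm is at most $4k\Xi/(\gamma t_{\max}J)$. Divide by $k$ and sum over the $J$ steps, using that channels contract the trace norm.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}

\begin{thm}\label{thm:upper}
Let $V$ be $G$-Lipschitz and $(k,\gamma)$-gapped up to $\beta$, and let $\epsilon\in(0,1)$. Given these parameters, each of the following can be done with $\poly(d,k,a,1+\beta G,1/\gamma,1/\epsilon)$ quantum queries and elementary operations.
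\begin{enumerate}[label=(\alph*)]
\item Prepare $\varrho$ with $\bra{\sqrt{\tilde\sigma_\beta}}\varrho\ket{\sqrt{\tilde\sigma_\beta}}\ge1/k-\epsilon$, and output a point $X$ with $\PP(X\in A)\ge\sigma_\beta(A)/k-\epsilon$ for every measurable $A$.
\item With probability at least $1-\epsilon$, output $x$ with $V(x)\le\min V+\delta_\beta$.
\item Suppose we are also given a level $E$ with $\sigma_\beta(V\le E)\ge1-\epsilon$. Suppose that $\{V\le E+2/\beta\}$ has at most $k$ components, that each is convex, and that $V$ is convex on each. Then sample from $\sigma_\beta$ within total variation distance $O(\epsilon)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The operator $H_0$ is a sum of one-dimensional Neumann grid Laplacians. Its eigenvectors are explicit products of cosine vectors of polynomial length. The $k$ lowest can be listed by best-first search, so we can prepare $\Pi_0/k$.

The matrix $H_b$ is $(2d+1)$-sparse, and each entry costs $O(d)$ queries. Sparse Hamiltonian simulation is polynomial in the sparsity, the norm, the time and the inverse error~\cite{BCK}. Lemma~\ref{lem:zeno} therefore gives $\|\varrho-\Pi_\beta/k\|_1\le\epsilon/2$ at polynomial cost. The fidelity bound follows from $\Pi_\beta\succeq\proj{\sqrt{\tilde\sigma_\beta}}$.

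Now measure the cube and output a uniform point in it. On the state $\ket{\sqrt{\tilde\sigma_\beta}}$ this procedure has density at least $e^{-O(\delta)}\sigma_\beta$. Choosing $h$ so that $\delta$ is a small multiple of $\epsilon$ proves the second bound.

(b) By \eqref{eq:tail}, one run of (a) with error $1/(4k)$ succeeds with probability at least $1/(4k)$. Repeat $O(k\log(2/\epsilon))$ times and keep the best point.

(c) We use the following consequence of~\cite{LV}. Suppose a logconcave function is given by an evaluation oracle, its support lies between known balls of radii $r$ and $R$, and its logarithm varies by at most $H$ on the support. Then it can be sampled within total variation distance $\epsilon$, and integrated within relative error $\epsilon$ with probability $1-\epsilon$, in time $\poly(d,R/r,H,1/\epsilon)$.

Call the intersection of a component with $\{V\le E+1/\beta\}$ a well. Run (a) with error $\epsilon/(2k^2)$ a total of $O(k^2\epsilon^{-1}\log(2k/\epsilon))$ times, and keep the outputs with $V\le E$. With probability $1-\epsilon$ we obtain a point in every well whose part below $E$ has mass at least $\epsilon/k$. These wells carry mass at least $1-2\epsilon$.

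Let $x_0$ be a kept point. To test whether $x$ lies in the same well, check that $V\le E+1/\beta$ at points spaced at most $1/(\beta G)$ apart on the segment $[x_0,x]$, endpoints included. Points of the well pass by convexity. Conversely, if $x$ passes, then the whole segment lies in $\{V\le E+2/\beta\}$, so $x$ is in the well.

This gives an evaluation oracle for $e^{-\beta V}$ restricted to each well found, and it removes duplicates. The well contains the cube at $x_0$ described before \eqref{eq:tail}. Apply~\cite{LV} with error $\epsilon/k$ to estimate the integrals. Then choose a well in proportion to its estimate and sample from it.
\end{proof}

\begin{rem}\label{rem:ends}\upshape
We justify the first and last rows of Table~\ref{tab}. If $\lambda_2(\beta)\ge\gamma$, Lemma~\ref{lem:grid} gives a reversible walk on the grid with inverse-polynomial gap. Its smallest stationary probability is $e^{-\poly(d)}$, so it mixes in polynomial time from any start.

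For the last row take $V=\min(0,\,4|x-x_*|_1-1)$ on $[0,2]^d$, with $x_*\in\{1/2,3/2\}^d$ unknown. The density $e^{-bV}$ lies between the maximum and the sum of two product densities. One is the constant $1$, and the other is $e^{-b(4|x-x_*|_1-1)}$ restricted to $x_*+[-1/4,1/4]^d$. Requiring $f$ to have mean zero under both gives $\lambda_3(b)\ge(4/\pi^2+1/4)^{-1}>1$ for all $b$. Finding a point with $V<0$ is an unstructured search, which needs $\Omega(2^{d/2})$ quantum queries~\cite{BBBV}.
\end{rem}

\section{A Moving Hidden Set: Details}\label{app:sets}

\subsection{Construction}

Fix an integer $q\ge2$. Let $n$ be large and even, and put $N=2^n$ and $W=2^{n/2}$. List the \emph{labels} $\{\pm1\}^n$ as $w_1,\dots,w_N$. The first $qW$ labels are fixed and called \emph{public}. The others are in uniformly random order. The sets $B_1,\dots,B_M$ consist of the labels in the following intervals of positions.
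\begin{enumerate}
\item \emph{Growth:} $[1,i2^p]$ for $0\le p<n/2$ and $q\le i<2q$, in order of increasing size.
\item \emph{Sliding:} the \emph{windows} $[jW+1,(j+q)W]$ for $j=0,\dots,qn$.
\item \emph{Shrinking:} intervals ending at $q(n+1)W$, with the sizes of the growth stage in decreasing order.
\end{enumerate}
Thus $M=2qn+1$ and $|B_1|=|B_M|=q$. Put $s=w_1\in B_1$ and $w_*=w_{q(n+1)W}\in B_M$. The Gram matrix $\Gamma_{ij}=\langle B_i|B_j\rangle$ does not depend on the random order, and
\begin{equation}\label{eq:steps}
\Gamma_{j,j+1}\ge\tfrac12,\qquad|B_j\triangle B_{j+1}|\le\tfrac2q\min(|B_j|,|B_{j+1}|).
\end{equation}

For each $j$, draw $D=n^{20}$ independent permutations $\pi_{j,1},\dots,\pi_{j,D}$, uniformly among those that map $B_j$ to itself. Viewing them as matrices, set
\[
A_j=\frac1{2D}\sum_{i=1}^D\big(\pi_{j,i}+\pi_{j,i}^{-1}\big).
\]
Then $0\preceq I-A_j\preceq2I$, and $I-A_j$ annihilates $\one$ and $\one_{B_j}$. Given the sets, the mean of $A_j$ is the projector $P_j$ onto the span of these two vectors.

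The matrix Hoeffding inequality~\cite[Theorem 1.3]{Tropp} applies to an average of $D$ independent centered symmetric $N\times N$ matrices of norm at most $2$. It says that the norm of the average exceeds $x$ with probability at most $2Ne^{-Dx^2/32}$. So, except with probability $e^{-\Omega(n^2)}$,
\begin{equation}\label{eq:good}
\|A_j-P_j\|\le n^{-9}\qquad\text{for all }j.
\end{equation}
For $g\perp\one$ we have $\langle g,P_jg\rangle=\langle B_j|g\rangle^2/(1-|B_j|/N)$. Hence \eqref{eq:good} implies
\begin{equation}\label{eq:rankone}
\big|\langle g,A_jg\rangle-\langle B_j|g\rangle^2\big|\le2n^{-9}\qquad\text{for all unit }g\perp\one .
\end{equation}

\subsection{Classical lower bound}

\begin{lem}\label{lem:hard}
Consider a classical algorithm that makes $T\le2^{n/5}$ queries, each of which evaluates some $\pi_{j,i}^{\pm1}$ at a label or tests whether a label equals $w_*$. It outputs $w_*$ with probability $O(2^{-n/10})$.
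\end{lem}

\begin{proof}
Give the label $w_i$ the \emph{type} $\lceil i/W\rceil$ if $i\le q(n+1)W$, and type $\infty$ otherwise. Window $j$ consists of the types $j+1,\dots,j+q$. Call the labels of the last window \emph{terminal}. We count the output as a query, and let the algorithm win as soon as a terminal label occurs in a query or an answer. The permutations of the growth stage are independent of everything hidden, so we reveal them for free.

\emph{Reduction to a forest.} Before a win, no label seen so far lies in a shrinking set. The probability of the transcript therefore depends on the order only through the types of the labels seen. Condition on the transcript and on these types. The remaining types are then uniformly arranged on the unseen non-public labels. Given the order, each permutation is uniform subject to preserving its set and to its revealed values.

It follows that each query is within total variation distance $O(T/W+nW/N)$ of the following rules, which build a forest.
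\begin{itemize}
\item A label first seen in a query becomes a root. Its type is $\infty$ unless it is public.
\item An evaluation that is not determined by earlier answers creates a child of the queried node. If the permutation belongs to window $j$ and the parent's type is in $\{j+1,\dots,j+q\}$, then the child's type is uniform in that set. Otherwise it is $\infty$.
\item A child of type at most $q$ receives a uniform unseen public label of that type. Any other child receives a uniform unseen non-public label.
\end{itemize}
The term $T/W$ covers repeated labels and sampling without replacement. The term $nW/N$ covers accidental hits of a finite type. The total error is $O(T(T+n)2^{-n/2})$, so it suffices to analyze the forest game.

\emph{Late nodes.} Call a node \emph{late} if its path from the root uses a window $j\ge qn/2$. Any other node has type $\infty$ or type less than $qn/2+q$, and is not terminal.

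Suppose a late node has finite type. Then all its ancestors have finite type. Let $j_0,\dots,j_p$ be the windows on its path, starting with the first one that is at least $qn/2$. Necessarily $j_0<qn/2+q$. If the node is public then $j_p<q$, and if it is terminal then $j_p>qn-q$. In both cases
\[
|j_p-j_0|\ge qn/2-2q .
\]

Attach to each late node created by window $j$ an independent uniform element of $\{j+1,\dots,j+q\}$, to be used as its type if its parent qualifies. Modify the game so that late nodes always receive non-public labels and the game never stops early. The two games agree until some late node has a public or terminal type.

In the modified game the forest, with the permutations on its edges, is independent of the attached variables. Fix the forest. For a late node to have finite type, the variable drawn from window $j_{i-1}$ must lie in window $j_i$ for each $i$. So the node is public or terminal with probability at most
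\[
\prod_{i=1}^p\Big(1-\frac{|j_i-j_{i-1}|}q\Big)_+\le e^{-|j_p-j_0|/q}\le e^{2-n/2}.
\]
A union bound over the $O(T)$ nodes completes the proof.
\end{proof}

\section{From Permutations to a Potential: Details}\label{app:embed}

\subsection{Statement}

The input to this section consists of:
\begin{itemize}
\item two labels $s,w_*\in\{\pm1\}^n$, and $\poly(n)$ permutations $\pi_e$ of the labels;
\item weights $\omega_e\ge1/\poly(n)$ with $\sum_e\omega_e=O(n)$;
\item an integer $0\le m=O(n^2)$, and closed intervals $J_e\subset\RR$.
\end{itemize}
Throughout, $n$ is sufficiently large. Fix the scales
\begin{gather*}
\theta=n^{-10},\qquad\ell'=n/\theta,\qquad\ell=n^2/\theta^2,\qquad\eta=\theta^2/(n\ell^3),\\
b_1=8\log(\ell/4),\qquad b_2=n^2,\qquad b_3=n^2/\theta^2,\qquad b_4=1000\,b_3,\\
E_0=1/b_2,\qquad E_c=1/(10b_3),\qquad E_*=\theta/b_4,\qquad\beta=n^3/E_* .
\end{gather*}

The \emph{clock} is $S=y_1+\dots+y_m$. At inverse temperature $b$, the $y_i\in[0,1]$ are independent with density proportional to $e^{-bE_cy_i}$. Put $p_e=\PP(S\in J_e)$ and $p_e^+=\PP(\dist(S,J_e)\le1)$. Define the graph Laplacian $L_b$ by
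\[
\langle g,L_bg\rangle=\sum_e\omega_ep_e\sum_w\big(g(w)-g(\pi_ew)\big)^2 ,
\]
and define $L_b^+$ in the same way with $p_e^+$. Both have norm $O(n)$.

\begin{prop}[Embedding]\label{prop:embed}
There is a smooth potential $V$ on a box of dimension $d=2n+2+m$, with side lengths, gradient and Hessian bounded by $\poly(n)$, that has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For $0\le b\le b_1$, $\lambda_2(b)\le0.26\,\pi^2/\ell^2$ and $\lambda_3(b)\ge0.99\,\pi^2/\ell^2$.
\item For $b_1\le b\le\beta$, $\lambda_2(b)\le\eta\,(\nu_2(L_b^+)+n^{-7})$.
\item We have $\lambda_3(b)\ge\eta\,(\nu-n^{-7})$ in each of these cases:
\[
\begin{array}{ll}
b_1\le b\le b_4,&\nu=\nu_2(L_b+\proj s);\\
b_3\le b\le b_4,&\nu=\nu_3(L_b);\\
b_3\le b\le\beta,&\nu=\nu_2(L_b+\proj{w_*}).
\end{array}
\]
\item We have $\min V\le-0.9E_*$. The set $\{V\le-E_*/4\}$ is convex, $V$ is convex on it, and $w_*$ is the sign vector of the first $n$ coordinates of each of its points.
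\item A classical query to $V$ can be answered with three evaluations of the $\pi_e^{\pm1}$ and one test of the form ``$w=w_*$''.
\end{enumerate}
\end{prop}

\subsection{The potential}

The coordinates are
\[
z=(u,v)\in[-2,2]^n\times[-2,2]^n,\qquad t\in[-\ell-1,\ell],\qquad r\in[0,1],\qquad y\in[0,1]^m .
\]
Put $z_w=(w,0)$, $Q=[-1/4,1/4]^{2n}$ and $Q'=Q/2$. Distances to $Q'$ are taken in the $\ell_1$ norm. With $\psi(x)=\min(|x|,1/4)$, let
\[
\Phi(z)=\sum_i\psi(|u_i|-1)+\sum_i\psi(v_i),\qquad\Phi_s(z)=\sum_i\psi(u_i-s_i)+\sum_i\psi(v_i).
\]
Then $0\le\Phi\le\Phi_s\le n/2$, and $\Phi_s=\Phi$ on $z_s+Q$. For each $w$ we have $\Phi(z)\le|z-z_w|_1$, with equality on $z_w+Q$. Outside these cubes $\Phi\ge1/4$.

The coordinate $r$ selects a permutation. Let $I_0=[0,\rho]$ with $\rho=4\eta\theta\ell$, and let $I_e$ be an interval of length $\eta\theta\ell\ell'\omega_e$. Put
\[
\zeta=\theta\min\big(\rho,\min_e|I_e|\big),\qquad K=n/\zeta,
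\]
and let $I_e^+$ be the $\zeta$-neighborhood of $I_e$. The total length of these intervals is $o(\theta^2)$. So we can place $I_0$ and all the $I_e^+$ in $[0,\theta]$ at mutual distances at least $\zeta$.

\paragraph{Background.} Define
\[
V_0=\begin{cases}
\Phi(z)+K(r-\theta)_+,&t\ge0,\\
\Phi_s(z)+K(r-\rho)_+,&-2/3\le t\le-1/3,\\
\Phi_s(z)+E_0(r-\rho)_+,&t\le-1,
\end{cases}
\]
and interpolate linearly in $t$. The middle expression is the largest of the three. We call $\Omega_-=\{t\le-1\}$ the \emph{reservoir}. The region $\Omega_+=\{t\ge0\}$ is divided into the \emph{rooms} $R_w=\{t\ge0,\ \sgn u=w\}$.

\paragraph{Tubes.} For $\tau=(e,w)$ write $w'=\pi_ew$. Let $z_\tau(t)$ be piecewise linear with the values
\[
z_\tau(1)=(w,0),\quad z_\tau(2)=z_\tau(\ell'-3)=(w,w'),\quad z_\tau(\ell'-2)=(w',w'),\quad z_\tau(\ell'-1)=(w',0),
\]
and constant for $t\le1$ and for $t\ge\ell'-1$. Then $|z_\tau'|^2\le4n$ and $\int|z_\tau'|^2\le6n$. With $\xi=z-z_\tau(t)$, put
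\[
V_\tau=|\xi|_1+K\big[\dist(\xi,Q')+\dist(r,I_e)+\dist(S,J_e)\big]\qquad(0\le t\le\ell'),
\]
and $V_\tau=+\infty$ for other $t$. The \emph{tube} is $\cT_\tau=\{\xi\in Q,\ r\in I_e^+,\ 0\le t\le\ell'\}$. Since $K\zeta=n$, we have $V_\tau\ge V_0$ outside $\cT_\tau$. The same inequality holds at $t=0$ and $t=\ell'$.

The tubes are disjoint, even when prolonged to $t=\ell$. Indeed, different $e$ use different values of $r$. For the same $e$, at each $t$ one block of $z_\tau(t)$ equals $w$ or $\pi_ew$, so the centers are at $\ell_\infty$-distance $2$.

\paragraph{The final well.} With $\xi=z-z_{w_*}$, put
\[
V_*=|\xi|_1-E_*+K\big[\dist(\xi,Q')+(\ell-1-t)_++(r-\theta)_+\big].
\]
This function is convex. It satisfies $V_*\ge V_0-E_*$ on $\cT_*=\{\xi\in Q,\ t\ge\ell-2\}$, and $V_*\ge V_0$ on the rest of the box.

\medskip
Finally, let
\[
V^\circ=\min\big(V_0,\ \min_\tau V_\tau,\ V_*\big)+E_cS .
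\]
The same formulas define $V^\circ$ on a neighborhood of the box. It is the minimum of the two functions $\min(V_0,\min_\tau V_\tau)+E_cS$ and $V_*+E_cS$, and both are $G$-Lipschitz for some $G=\poly(n)$. Let $V$ be the convolution of $V^\circ$ with a smooth product mollifier supported in a ball of radius $\min(\zeta/8,\theta/(\beta G))$. The gradient and Hessian of $V$ are polynomially bounded, and $\beta|V-V^\circ|\le\theta$.

\begin{proof}[Proof of (iv) and (v)]
We have $\min V^\circ=-E_*$, and the first of the two functions above is nonnegative on the box. Suppose that either $V$ or the mollification of $V_*+E_cS$ is at most $-E_*/4$ at a point. Then $V^\circ=V_*+E_cS$ on the whole mollifier ball, so the two values agree. The sublevel set is therefore that of a convex function. Its points have $V_*<0$ and so lie in $\cT_*$. This proves (iv).

The germ of $V$ at a point depends only on $V^\circ$ within distance $\zeta/4$. That ball meets $\{r\in I_e^+\}$ for at most one $e$. If it meets $\cT_{(e,w)}$, then $\sgn u=w$, or $\sgn v=\pi_ew$, or $\sgn u=\pi_ew$. Three evaluations determine these candidate tubes. If it meets $\cT_*$, then $\sgn u=w_*$. This proves (v).
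\end{proof}

By (F2), it remains to prove (i)--(iii) for $V^\circ$, with room for a further relative error $O(\theta)$.

\subsection{Reduction to rooms and reservoir}

Fix $b$. Let $\sigma,\mu_0,\mu_\tau,\mu_*$ be the measures on the box with densities
\[
e^{-bV^\circ},\qquad e^{-b(V_0+E_cS)},\qquad\one_{\cT_\tau}e^{-b(V_\tau+E_cS)},\qquad\one_{\cT_*}e^{-b(V_*+E_cS)},
\]
all divided by the constant that makes $\mu_0(R_w)=1$. Put $\mu=\mu_0+\sum_\tau\mu_\tau$ and $\cE(f)=\int|\nabla f|^2\ud\sigma$. Each of $\mu_0,\mu_\tau,\mu_*$ is at most $\sigma$. In the other direction,
\begin{equation}\label{eq:sandwich}
\sigma\le\mu+\mu_*\quad\text{for all }b,\qquad\sigma\le e^\theta\mu\quad\text{for }b\le b_4 .
\end{equation}

Apart from the factor that normalizes the clock, the dividing constant is $\ell Z\theta_b$, where
\[
Z=\int_{\sgn u=w}e^{-b\Phi}\ud z,\qquad\theta_b=\int_0^1e^{-bK(r-\theta)_+}\ud r\ge\theta .
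\]
Also let $Z'=\int_{Q'}e^{-b|\xi|_1}\ud\xi$ and $Z_s=\int e^{-b\Phi_s}\ud z$. For $b\ge b_1$, each coordinate contributes at least $1/b$ to $Z'$, and at most $4e^{-b/8}$ more to $Z_s$. Since $be^{-b/8}\le4b_1/\ell$, we obtain
\begin{equation}\label{eq:Z}
b^{-2n}\le Z'\le Z\le Z_s\le(1+\theta)Z',\qquad\theta_b\le(1+\theta)\theta\qquad(b\ge b_1).
\end{equation}
The mass of the reservoir is $m_-=\frac{Z_s}{Z\theta_b}\int_0^1e^{-bE_0(r-\rho)_+}\ud r$. Hence
\begin{equation}\label{eq:mass}
m_-\ge\frac1{3\theta}\quad(b_1\le b\le b_2),\qquad m_-\le3\theta\quad(b\ge b_3).
\end{equation}

The next lemma shows that the tubes and the wall $\{-1<t<0\}$ carry no slow mode of their own at any temperature.

\begin{lem}\label{lem:dom}
For every $b\ge0$ and $f\in H^1$,
\[
\int f^2\ud\mu\le(1+C\theta)\int_{\Omega_-\cup\Omega_+}f^2\ud\mu_0+C\theta\ell^2\cE(f).
\]
\end{lem}

\begin{proof}
Fix all coordinates except $t$. For $t\in[-1/2,0]$, the density of $\mu_0$ at $t$ is at most its density anywhere in $[t,\ell]$. Apply (F4) with $I=[t,\ell]$ and $I'=[0,\ell]$, and treat $t\in[-1,-1/2]$ symmetrically. The wall then contributes at most
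\[
\frac1\ell\int_{\Omega_-\cup\Omega_+}f^2\ud\mu_0+C\ell\,\cE(f).
\]

In a tube, fix $(\xi,r,y)$ and let $F(t)=f(z_\tau(t)+\xi,t,r,y)$ for $t\in[0,\ell]$. This change of variables preserves volume, and $(F')^2\le5n|\nabla f|^2$. On $[0,\ell']$ the density of $\mu_\tau$ is constant along the curve. This constant is at most the density of $\sigma$ on $[0,\ell]$, and at most that of $\mu_0$ on $[\ell',\ell]$. Apply (F4) with $I=[0,\ell]$ and $I'=[\ell',\ell]$, and sum over the disjoint tubes:
\[
\sum_\tau\int f^2\ud\mu_\tau\le\frac{2\ell'}{\ell-\ell'}\int_{\Omega_+}f^2\ud\mu_0+10n\ell\ell'\,\cE(f).
\]
The lemma follows because $n\ell'=\theta\ell$.
\end{proof}

\begin{proof}[Proof of (i)]
On each of $\Omega_\pm$ the measure $\mu_0$ is a product. Its $t$-factor has Poincar\'e constant $\ell^2/\pi^2$. By (F2), each $z$-factor has constant at most $16e^{b_1/4}/\pi^2=\ell^2/\pi^2$. The other factors are unimodal on $[0,1]$. Require $f$ to have $\mu_0$-mean zero on both $\Omega_-$ and $\Omega_+$. Lemma~\ref{lem:dom} and \eqref{eq:sandwich} then give $\lambda_3\ge(1-C\theta)\pi^2/\ell^2$.

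The $t$-marginal of $\sigma$ is constant for $t\le-1$. On $[0,\ell]$ it is constant up to a factor $1+C\theta$, because the tubes add at most a fraction $\sum_e|I_e^+|/\theta\le\theta$. The functions $\sin(\pi t/2\ell)\one_{t\ge0}$ and $\sin(\pi(t+1)/2\ell)\one_{t\le-1}$ have disjoint supports. They give $\lambda_2\le(1+C\theta)\pi^2/(4\ell^2)$.
\end{proof}

\subsection{Upper bound on the second eigenvalue}

\begin{proof}[Proof of (ii)]
First let $b_1\le b\le b_2$. Take $f=1$ for $t\le-2/3$ and $f=0$ for $t\ge-1/3$, and let $f$ be linear in between. By \eqref{eq:Z},
\[
\cE(f)\le\frac{3Z_s(\rho+1/K)}{\ell Z\theta_b}\le C\eta .
\]
The set $\{f=1\}$ has mass at least $1/(3\theta)$ by \eqref{eq:mass}, and $\{f=0\}$ has mass at least $2^n$. So $\min_c\int(f-c)^2\ud\sigma\ge1/(6\theta)$, and $\lambda_2\le C\eta\theta$.

Now let $b\ge b_2$, and let $g$ be a function on the labels. Set $f=g(w)$ on $\{z\in z_w+Q\}$. On $\cT_\tau$, let $f$ equal $g(w)$ for $t\le2$ and $g(w')$ for $t\ge\ell'-3$, and let it be linear in $t$ in between.

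These rules are consistent. If $|z_\tau(t)-z_{\tilde w}|_\infty<1$, then either $t<2$ and $\tilde w=w$, or $t>\ell'-2$ and $\tilde w=w'$. Moreover, distinct tubes are at distance at least $\zeta$. So $f$ is Lipschitz on its domain with constant $\poly(n)\|g\|$. Extend it to the box with the same constant. Do this for the two lowest orthonormal eigenvectors of $L_b^+$, and take linear combinations.

Call a point \emph{high} if $V^\circ-E_cS\ge1/4$. By \eqref{eq:Z}, the high points have total mass at most
\[
\poly(n)\,(4b)^{2n}e^{-b/4}\le e^{-n^2/5}.
\]
All points outside the original domain of $f$ are high. On that domain, $\nabla f$ vanishes almost everywhere outside the tube segments $2\le t\le\ell'-3$. On those segments $V_0\ge1/4$, so a point that is not high has $\sigma=\mu_\tau$ and $\dist(S,J_e)\le1$. Therefore
\[
\cE(f)\le\sum_\tau\frac{|I_e^+|\,p_e^+}{\ell\theta(\ell'-5)}\big(g(w)-g(w')\big)^2+e^{-n}\|g\|^2
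\le(1+C\theta)\,\eta\,\langle g,L_b^+g\rangle+e^{-n}\|g\|^2 .
\]
Also $\int f^2\ud\sigma\ge(Z'/Z)\|g\|^2$. Hence $\lambda_2\le\eta\,(\nu_2(L_b^+)+Cn\theta)$.
\end{proof}

\subsection{Lower bound on the third eigenvalue}

Let $b\ge b_1$, and let $R$ be a room $R_w$ or the reservoir. In the latter case put $w=s$. On $R$ the measure $\mu_0$ is a product of unimodal factors, so its Poincar\'e constant is at most $\ell^2$.

A \emph{port} of $R$ is a subset of the form
\[
A=\{z\in z_w+Q',\ \ t\in[t_0,t_0+1],\ \ r\in I,\ \ S\in J\},
\]
where the $r$-density of $\mu_0$ on $R$ is maximal throughout the interval $I$. We write $f_A$ and $f_R$ for $\mu_0$-averages. The next estimate does not depend on the width of $I$, which is what allows very thin tubes.

\begin{lem}\label{lem:port}
For a port $A$ of $R$ with $p=\PP(S\in J)>0$,
\[
p\,\mu_0(R)\,(f_A-f_R)^2\le C\ell^3\int_R|\nabla f|^2\ud\mu_0 .
\]
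\end{lem}

\begin{proof}
Normalize $\mu_0$ on $R$ to a probability measure. By \eqref{eq:Z}, the conditions on $(z,t,y)$ that define $A$ have probability at least $p/(2\ell)$. Let $F(r)$ be the average of $f$ under these conditions at fixed $r$. Let $\bar F$ be the mean of $F$ under the $r$-marginal. By Cauchy--Schwarz and the Poincar\'e inequality,
\[
(\bar F-f_R)^2\le\frac{2\ell}p\,\ell^2\,\EE|\nabla f|^2 .
\]
For $r_0\in I$, (F3) gives
\[
(\bar F-F(r_0))^2\le\EE(F')^2\le\frac{2\ell}p\,\EE|\nabla f|^2 .
\]
Finally, $f_A$ is the average of $F(r_0)$ over $r_0\in I$.
\end{proof}

Given $f$, put $g(w)=f_{R_w}$. Let $g_-$ be the average of $f$ over the reservoir port with $t_0=-2$, $I=I_0$ and $J=\RR$.

\begin{lem}\label{lem:compare}
For $b\ge b_1$,
\begin{align}
\eta\big[\langle g,L_bg\rangle+(g(s)-g_-)^2\big]&\le(1+C\theta)\,\cE(f),\label{eq:energy}\\
\int f^2\ud\mu&\le(1+C\theta)\big(\|g\|^2+2m_-g_-^2\big)+C\ell^3\cE(f).\label{eq:norm}
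\end{align}
\end{lem}

\begin{proof}
Fix a tube with $p_e>0$. Let $F(t)$ be the $\mu_\tau$-average of $f$ over the cross-section $\{\xi\in Q',\ r\in I_e,\ S\in J_e\}$ at position $t$. The mass of this cross-section per unit $t$ is
\[
\kappa_e=\frac{Z'|I_e|\,p_e}{\ell Z\theta_b}\ge(1-2\theta)\,\eta\,\omega_ep_e\ell' .
\]
Apply Cauchy--Schwarz with the weight $1+|z_\tau'|^2$. For all $t_1,t_2\in[0,\ell']$ this gives
\[
\kappa_e\,(F(t_1)-F(t_2))^2\le(\ell'+6n)\int_{\cT_\tau}|\nabla f|^2\ud\sigma .
\]
The averages of $F$ over $[0,1]$ and $[\ell'-1,\ell']$ equal $f_{A_\tau}$ and $f_{A'_\tau}$, for ports $A_\tau\subset R_w$ and $A'_\tau\subset R_{w'}$ with $I=I_e$ and $J=J_e$.

The same argument applies to the straight neck $\{z\in z_s+Q',\ r\in I_0,\ -2\le t\le1\}$, on which $V_0=|z-z_s|_1$. It has length $3$, and mass $Z'\rho/(\ell Z\theta_b)\ge3\eta$ per unit $t$. It joins the reservoir port to a port $A_0\subset R_s$. The tubes and the neck are disjoint, so
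\[
\sum_\tau\eta\,\omega_ep_e\,(f_{A_\tau}-f_{A'_\tau})^2+\eta\,(f_{A_0}-g_-)^2\le(1+C\theta)\,\cE(f).
\]

View the left-hand side as the squared norm of a vector, and replace each average over a port of a room by the average over that room. A room has two ports for each $e$. By Lemma~\ref{lem:port}, the change has squared norm at most
\[
C\eta\Big(1+\sum_e\omega_e\Big)\ell^3\cE(f)\le C\theta^2\cE(f).
\]
The triangle inequality gives \eqref{eq:energy}.

The Poincar\'e inequalities and Lemma~\ref{lem:port} also give
\[
\int_{\Omega_+}f^2\ud\mu_0\le\|g\|^2+\ell^2\cE(f),\qquad\int_{\Omega_-}f^2\ud\mu_0\le2m_-g_-^2+C\ell^3\cE(f).
\]
Together with Lemma~\ref{lem:dom}, these yield \eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of (iii)]
In each case we impose two linear constraints on $f$ and show that
\begin{equation}\label{eq:goal}
\eta\nu\|g\|^2\le(1+C\theta)\,\cE(f),\qquad\int f^2\ud\sigma\le(1+C\theta)\|g\|^2+\frac{C\theta}\eta\,\cE(f).
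\end{equation}
Since $\nu=O(n)$, (F1) then gives $\lambda_3\ge(1-Cn\theta)\eta\nu\ge\eta(\nu-Cn^{-8})$, which suffices.

Note that $\ell^3\le\theta/\eta$. Also, for $b\ge b_3$, \eqref{eq:mass} and \eqref{eq:energy} give
\begin{equation}\label{eq:light}
m_-g_-^2\le C\theta\big(\|g\|^2+\cE(f)/\eta\big).
\end{equation}

\emph{First case.} Require $g_-=0$, and require $g$ to be orthogonal to a lowest eigenvector of $L_b+\proj s$. Then \eqref{eq:goal} follows from Lemma~\ref{lem:compare} and \eqref{eq:sandwich}.

\emph{Second case.} Require $g$ to be orthogonal to the two lowest eigenvectors of $L_b$. Then \eqref{eq:goal} follows from Lemma~\ref{lem:compare}, \eqref{eq:sandwich} and \eqref{eq:light}.

\emph{Third case.} Require $\int f\ud\mu_*=0$, and require $g$ to be orthogonal to a lowest eigenvector of $L_b+\proj{w_*}$. The measure $\mu_*$ is a product of unimodal factors on intervals of length at most $2$. So $\int f^2\ud\mu_*\le4\cE(f)$. With \eqref{eq:sandwich}, \eqref{eq:norm} and \eqref{eq:light}, this gives the second inequality in \eqref{eq:goal}.

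Consider the port $A\subset R_{w_*}$ with $t_0=\ell-1$, $I=[0,\theta]$ and $J=\RR$. It has $\mu_0(A)\ge1/(2\ell)$, and $\mu_0\le\mu_*$ on it. Hence $f_A^2\le8\ell\,\cE(f)$. By Lemma~\ref{lem:port},
\[
\eta\,g(w_*)^2\le C\eta\ell^3\cE(f)\le\theta\,\cE(f).
\]
Adding this to \eqref{eq:energy} gives the first inequality in \eqref{eq:goal}.
\end{proof}

This completes the proof of Proposition~\ref{prop:embed}.

\section{Proof of Theorem~\ref{thm:2}}\label{app:lower}

\begin{thm}\label{thm:lower}
In each of the cases (a) and (b) below, for infinitely many $d$ there is a family of smooth potentials on a common $d$-dimensional box, together with numbers $\beta,\gamma,E$, such that:
\begin{itemize}
\item the side lengths, gradients, Hessians, $\beta$ and $1/\gamma$ are bounded by $\poly(d)$;
\item every member is $(2,\gamma)$-gapped up to $\beta$;
\item every member satisfies the hypothesis of Theorem~\ref{thm:upper}(c) with level $E$, one component and $\epsilon=2^{-d}$, and has $\min V+\delta_\beta\le E$.
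\end{itemize}
For every classical algorithm that makes at most $T$ queries, there is a member on which it outputs a point with $V\le E$ with probability $o(1)$. Here:
\begin{enumerate}[label=(\alph*)]
\item $T=2^{d/11}$;
\item $T=2^{c\sqrt d}$ for an absolute constant $c>0$, and every member also satisfies $\lambda_3(b)\ge3\lambda_2(b)$ for all $b\in[0,\beta]$.
\end{enumerate}
In particular, on that member the algorithm fails to minimize $V$ up to $\delta_\beta$, and its output is at total variation distance $1-o(1)$ from $\sigma_\beta$.
\end{thm}

We need one more observation: a penalty at a single label lifts an isolated eigenvalue.

\begin{lem}\label{lem:pin}
Let $\phi$ be a unit vector and $0<\gamma_0\le1$. Suppose that $\langle g,Lg\rangle\ge\nu+\gamma_0(1-\langle\phi,g\rangle^2)$ for all unit $g\perp\one$. Then for every label $w$,
\[
\nu_2(L+\proj w)\ge\nu+\gamma_0\,\phi(w)^2/16 .
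\]
\end{lem}

\begin{proof}
Write a unit $g\perp\one$ as $x\phi+g'$ with $g'\perp\phi$. If $\|g'\|\ge|\phi(w)|/4$, the hypothesis already gives the bound for $g$. Otherwise $|x|\ge3/4$, and so $g(w)^2\ge\phi(w)^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{prop:embed} to the permutations of Appendix~\ref{app:sets}, indexed by $e=(j,i)$. The family consists of the outcomes that satisfy \eqref{eq:good}. The weights and clock intervals chosen below do not depend on the outcome. Put $E=-E_*/2$.

\paragraph{The well and the query bound.}
We have $\beta E_*=n^3$ and $d=O(n^2)$. Hence $\delta_\beta=o(E_*)$ and $E+2/\beta\le-E_*/4$. By \eqref{eq:tail} and (iv), $\sigma_\beta(V>E)\le e^{-\Omega(n^3)}\le2^{-d}$. The other claims about the well follow from (iv).

By (iv) and (v), an algorithm that finds a point with $V\le E$ in $T$ queries finds $w_*$ in $4T$ discrete queries. If $4T\le2^{n/5}$, Lemma~\ref{lem:hard} bounds its average success probability by $O(2^{-n/10})$. Conditioning on \eqref{eq:good} changes this by a factor $1+o(1)$ at most.

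It remains to check the spectrum. Property (i) covers $b\le b_1$ in both cases, so let $b\ge b_1$.

\paragraph{Case (a).}
Take $q=2$, $m=0$ and $J_e=\RR$. Then $d=2n+2$, so $4\cdot2^{d/11}\le2^{n/5}$ for large $n$. Let
\[
\alpha_j=\Big(\sum_i\Gamma_{ij}\Big)^{-1}\in[1/M,1],\qquad\alpha=\sum_j\alpha_j,\qquad\omega_{(j,i)}=\frac{\alpha_j}{2D}.
\]
Then $L_b=L_b^+=L=\sum_j\alpha_j(I-A_j)$ for all $b$. Put $\Sigma=\sum_j\alpha_j\proj{B_j}$. By \eqref{eq:rankone},
\begin{equation}\label{eq:L}
\langle g,Lg\rangle=\alpha-\langle g,\Sigma g\rangle+O(n^{-8})\qquad\text{for all unit }g\perp\one .
\end{equation}

The nonzero spectrum of $\Sigma$ is that of the stochastic matrix $(\alpha_i\Gamma_{ij})$, which is reversible with weights $1/\alpha_j$. By \eqref{eq:steps}, for all $x\in\RR^M$,
\[
\sum_{i<j}\Gamma_{ij}(x_i-x_j)^2\ge\frac12\sum_j(x_{j+1}-x_j)^2\ge\frac1{2M^3}\sum_j\frac{(x_j-x_1)^2}{\alpha_j}.
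\]
So the top eigenvalue of $\Sigma$ is $1$, and the next is at most $1-1/(2M^3)$. The top unit eigenvector is $\phi\propto\sum_j\ket{B_j}$. It satisfies $\phi(s)^2,\phi(w_*)^2\ge1/(2M^2)$, and its component along $\one$ is exponentially small.

Test \eqref{eq:L} on the normalized projection of $\phi$ onto $\one^\perp$, and apply Lemma~\ref{lem:pin}. For $w\in\{s,w_*\}$ this gives
\[
\nu_2(L)\le\alpha-1+O(n^{-8}),\qquad\nu_2(L+\proj w)\ge\alpha-1+\frac1{64M^5}-O(n^{-8}).
\]
The first and third cases of (iii) together cover $[b_1,\beta]$. With (ii), they give $\lambda_3(b)-\lambda_2(b)=\Omega(\eta n^{-5})$.

\paragraph{Case (b).}
Take $q=1200$, $m=100M^2$ and $\omega_e=1/(2D)$. Then $d=O(n^2)$, which gives the stated value of $T$.

All permutations of $B_j$ use the same clock interval $J_j$. Let $J_1=[0.4m,\infty)$ and $J_M=(-\infty,0.1m]$. Let $J_2,\dots,J_{M-1}$ divide $[0.1m,0.4m]$ into equal parts, in decreasing order. Each part has length at least $3\sqrt m$. Now
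\[
L_b=\sum_jp_j(I-A_j),\qquad L_b^+=\sum_jp_j^+(I-A_j).
\]
We use Hoeffding's inequality in the form $\PP(|S-\EE S|\ge x)\le2e^{-2x^2/m}$.

\emph{Before and after the clock runs.} If $b\le b_3$, then $bE_c\le0.1$ and $\EE S\ge0.475m$. So $p_1\ge1/2$, and $p_j^+\le e^{-\Omega(m)}$ for $j\ne1$. Since $I-A_1$ annihilates $\one$ and $\one_{B_1}$, we have $\nu_2(L_b^+)\le e^{-\Omega(m)}$. By \eqref{eq:rankone} and Lemma~\ref{lem:pin} with $\phi=\ket{B_1}$,
\[
\nu_2(L_b+\proj s)\ge\frac1{32q}-n^{-9}.
\]
Thus $\lambda_2\le2\eta n^{-7}$ and $\lambda_3\ge\eta/(33q)$. If $b\ge b_4$, then $\EE S\le0.01m$, and the same argument applies with $B_M$ and $w_*$.

\emph{While the clock runs.} Let $b_3\le b\le b_4$. The clock lies within $\sqrt m$ of its mean with probability more than $2/3$, and that range is covered by two of the intervals. So some $J_j$ within $\sqrt m$ of $\EE S$ has $p_j\ge1/3$. By \eqref{eq:good}, $\nu_3(L_b)\ge(1-n^{-9})/3$. The second case of (iii) gives $\lambda_3\ge\eta/4$.

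For $|i-j|=l\ge1$, Hoeffding's inequality and \eqref{eq:steps} give
\[
p_i^+\le2e^{-2(l-1)^2},\qquad|B_i\triangle B_j|\le2^{l+1}|B_j|/q .
\]
Since $I-A_i$ annihilates $\one_{B_i}$, we have $\langle\one_{B_j},(I-A_i)\one_{B_j}\rangle\le2|B_i\triangle B_j|$. The projection of $\one_{B_j}$ onto $\one^\perp$ has squared norm at least $|B_j|/2$. Therefore
\[
\nu_2(L_b^+)\le\frac{32}q\sum_{l\ge1}2^le^{-2(l-1)^2}\le\frac{82}q .
\]
By (ii), $\lambda_2\le\eta/12$.

In every range we have $\lambda_3\ge3\lambda_2$ and $\lambda_3\ge1/\poly(n)$. Hence $\lambda_3-\lambda_2\ge1/\poly(n)$ as well.
\end{proof}

\end{document}
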